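\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\step}[1]{\par\medskip\textit{#1}}

\title{The Exact Decay Rate of Residual Mass\\ in Shell-Wise Transport and Stable Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual-shell bound of Gu, Zhang and Sun estimates Ollivier--Ricci curvature by matching mass greedily at distances $0,1,\dots,l$ and paying a penalty for what is left. We determine how fast the leftover vanishes when a random demand is served from a denser random supply. In every dimension, the demand unserved at radius $r$ has density $\exp(-(I+o(1))|B_r|)$, where $|B_r|$ is the volume of the ball and $I$ is the Cram\'er rate for supply and demand to balance. The rate does not depend on how mass is matched inside the shells. In the continuum the procedure is Gale--Shapley stable matching. We thus obtain the exact tail constant $I=(\sqrt a-\sqrt b)^2$ for the stable matching of Poisson processes of intensities $a>b$, and $I=(\alpha-1-\log\alpha)/\alpha$ for the stable marriage of Poisson and Lebesgue at every non-critical appetite $\alpha$. For the matching in dimension $d\geqslant2$, the error in the exponent is at most of surface order, up to logarithms. In the plane the formula holds down to the critical window, again up to logarithms. We also find the number of shells needed in a large box, and show that a long edge is caused by a ball in which supply and demand balance.
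\end{abstract}

\section{Introduction}

Ollivier--Ricci curvature~\cite{Ol} compares two nearby random walks through their Wasserstein distance. Every explicit transport plan therefore gives a lower bound on curvature, a principle used in~\cite{JL,KP}. Gu, Zhang and Sun~\cite{GZS} build the plan shell by shell: they match mass greedily at distance $0$, then at distance $1$, and so on up to a depth $l$. Their bound pays a penalty proportional to the residual mass $R_l$. They find experimentally that $l=3$ is enough on their graphs, which raises the question of what governs the decay of $R_l$. Where one measure is locally denser than the other, its surplus has to travel, while the sparser measure should be absorbed in the first few shells. We study this absorption for homogeneous random measures.

Greedy matching in order of distance is the stable matching of Gale and Shapley~\cite{GS} for agents who prefer close partners. Hoffman, Holroyd and Peres~\cite{HHP1} introduced it between Lebesgue measure and Poisson points of appetite $\alpha$. Holroyd, Pemantle, Peres and Schramm~\cite{HPPS} studied it between two Poisson processes, and Haji-Mirsadeghi and Khezeli~\cite{HK} treated general random measures. With equal intensities, the matching distance $X$ has a heavy tail~\cite{HHP1,HPPS}. With unequal intensities, it was proved in~\cite{HHP2} that the tail for the allocation lies between $e^{-Cr^d}$ and $e^{-cr^d}$ for large $r$. Klatt, Last and Yogeshwaran~\cite{KLY} obtained an upper bound of this form for a lattice matched to a denser point process. Abadi and Prabhakar~\cite{AP} analyzed unbalanced matching on the line.

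The bounds of~\cite{HHP2} leave two gaps. First, the constants $c$ and $C$ do not match. Second, for $d\geqslant2$ and $2^{-d}\leqslant\alpha\leqslant2^d$ the constant $c$ is not explicit, so nothing follows about the approach to the critical value $\alpha=1$. For $\alpha>1$, exponential decay for the radius of a territory is stated there as a conjecture. (We refer throughout to the arXiv version of~\cite{HHP2}.)

In this paper we find the constant, in every dimension and for every imbalance:
\[
 R_r=\exp\big(-(I+o(1))|B_r|\big).
\]
Here $e^{-I|A|}$ is, to exponential order, the probability that a large set $A$ contains as much demand as supply. Theorem~\ref{thm:rate} proves this on grids and in the continuum, for every maximal way of matching inside the shells. It also gives the depth needed in a large box and the shape of the rare event. Theorem~\ref{thm:finite} gives bounds at finite radius that remain effective as the imbalance tends to zero.

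Demand can survive to radius $r$ only if all supply within distance $r$ has been used. This observation, and a decomposition of the surrounding annulus into blocks, come from~\cite{HHP2}. The difficulty is that the supply may have been used by demand outside the ball, so we must show that this is never the cheaper route. We do so by a deterministic multiscale inequality and, at finite radius, by combining positive correlation with conservation of mass. We also use three ideas from~\cite{HHP1,HPPS}: monotonicity, the comparison of the unmatched mass in a set with the flow across its boundary, and the insertion of points to force a long edge.

\section{Preliminaries}

\paragraph{Shell-maximal plans.}
Let $M$ be the grid $\mathbb Z^d$ with its graph distance (the $\ell_1$ norm) and counting measure, or $\mathbb R^d$ with the Euclidean norm and Lebesgue measure. Write $|A|$ for volume and $B_r$ for the closed ball about the origin, so that $|B_r|=\omega r^d+O(r^{d-1})$ for a constant $\omega$. Let $Q=M\cap[0,1)^d$. Cubes are half-open with integer corners, and a cube of side $k$ has diameter at most $dk$. We set $\partial_tA=\{x\in A:\dist(x,A^c)\leqslant t\}$.

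Let $\mu$ (the supply) and $\nu$ (the demand) be locally finite measures on $M$. A \emph{plan} is a measure $\pi$ on $M\times M$ whose marginals are at most $\mu$ and $\nu$. Let $\pi_{\leqslant t}$ be its restriction to pairs at distance at most $t$. Subtracting the marginals of $\pi_{\leqslant t}$ from $\mu$ and $\nu$ gives the residual measures $\mu^t$ and $\nu^t$. We put
\[
 \sigma=\mu-\nu,\qquad m=\mu+\nu,\qquad \sigma^t=\mu^t-\nu^t,\qquad m^t=\mu^t+\nu^t .
\]

\begin{definition}[Shell-maximal plan]
A plan is shell-maximal if, for every $t\geqslant0$, the measure $\mu^t\otimes\nu^t$ vanishes on the set of pairs at distance at most $t$.
\end{definition}

Algorithm~1 of~\cite{GZS}, run through all shells, produces such a plan for any ordering within the shells. So does a maximum flow in each shell. Stable matchings and stable allocations are shell-maximal, since a violating pair would be unstable. For a bounded set $A$, conservation of mass gives
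\begin{equation}\label{eq:flux}
 \sigma^t(A)=\sigma(A)+\pi_{\leqslant t}(A^c\times A)-\pi_{\leqslant t}(A\times A^c),
\end{equation}
and hence
\begin{equation}\label{eq:boundary}
 \sigma(A)-\mu(\partial_tA)\leqslant\sigma^t(A)\leqslant\sigma(A)+\nu(\partial_tA).
\end{equation}
Under a shell-maximal plan, a set $A$ of diameter at most $t$ cannot carry both residuals, so
\begin{equation}\label{eq:sep}
 \mu^t(A)=\sigma^t(A)_+,\qquad \nu^t(A)=\sigma^t(A)_- .
\end{equation}

\paragraph{Random inputs.}
We consider three models.
\begin{itemize}
\item[(G)] \emph{Grid.} The values $\sigma(\{v\})$, $v\in\mathbb Z^d$, are i.i.d.\ and bounded, have positive mean, and are negative with positive probability. Shell $0$ has been processed, so $\mu=\sigma_+$ and $\nu=\sigma_-$.
\item[(M)] \emph{Matching.} $\mu$ and $\nu$ are independent Poisson processes on $\mathbb R^d$ of intensities $a>b>0$.
\item[(A)] \emph{Allocation.} One measure is Lebesgue measure and the other is $\alpha\Pi$, where $\Pi$ is a Poisson process of intensity $1$ and $0<\alpha\neq1$. The denser one is $\mu$.
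\end{itemize}
In every model, let $a>b$ be the intensities of $\mu$ and $\nu$, and let $h=a-b$. Inputs in disjoint sets are independent, and
\[
 \E e^{-\lambda\sigma(A)}=e^{|A|\psi(\lambda)}
\]
for a smooth, strictly convex $\psi$ with $\psi(0)=0$, $\psi'(0)=-h$ and $\psi(+\infty)=+\infty$. Let $\lambda_*>0$ be its minimizer and put $I=-\psi(\lambda_*)>0$. In (M) we have $\psi(\lambda)=a(e^{-\lambda}-1)+b(e^\lambda-1)$. In (A) we have $\psi(\lambda)=e^{\mp\alpha\lambda}-1\pm\lambda$, with the upper signs for $\alpha>1$. Therefore
\begin{equation}\label{eq:I}
 I=(\sqrt a-\sqrt b)^2\ \text{ in (M)},\qquad
 I=q(\alpha):=\frac{\alpha-1-\log\alpha}{\alpha}\ \text{ in (A)}.
\end{equation}
An \emph{invariant rule} is a random shell-maximal plan whose joint law with the input is translation invariant. Its residual mass and survival probability are
\[
 R_r=\E\,\nu^r(Q),\qquad p_r=\PP(\nu^r(Q)>0).
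\]

\paragraph{Exponential tilts.}
For $g:M\to[0,\infty)$ taking finitely many values, let $\PP_g$ be the following law of the input. In (G), the law of $\sigma(\{v\})$ is reweighted by $e^{-g(v)\sigma(\{v\})}$. In (M), the intensities become $ae^{-g}$ and $be^{g}$. In (A), the intensity of $\Pi$ becomes $e^{\mp\alpha g}$. Under $\PP_g$, the mean and variance of $\sigma$ per unit volume are $-\psi'(g)$ and $\psi''(g)$. In particular, $\PP_{\lambda_*}$ is \emph{balanced}: $\mu$ and $\nu$ have a common intensity $a_*$. If $g$ has bounded support, then
\begin{equation}\label{eq:RN}
 \frac{d\PP}{d\PP_g}=\exp\Big(\int g\,d\sigma+\int_M\psi(g)\Big).
\end{equation}
In each model, for $\theta\geqslant0$ and $g$ in a bounded range,
\begin{equation}\label{eq:mass}
 \log\E_g e^{\theta m(A)}\leqslant C\theta|A| .
\end{equation}
Since $\sigma(A)-\mu(\partial_tA)=\sigma(A\setminus\partial_tA)-\nu(\partial_tA)$, it follows that for constants $\lambda,\theta\geqslant0$,
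\begin{equation}\label{eq:mgf}
 \log\E_\lambda e^{-\theta(\sigma(A)-\mu(\partial_tA))}
 \leqslant|A|\big(\psi(\lambda+\theta)-\psi(\lambda)\big)+C_{\lambda,\theta}|\partial_tA| .
\end{equation}

\paragraph{The canonical rule.}
On the grid, list the nonzero vectors $e$ in order of nondecreasing length. For each $e$ in turn, every vertex $v$ ships as much as it can to $v+e$. The current residuals are updated by
\begin{equation}\label{eq:update}
 \mu(v)\leftarrow(\mu(v)-\nu(v+e))_+,\qquad \nu(v)\leftarrow(\nu(v)-\mu(v-e))_+ ,
\end{equation}
simultaneously for all $v$. This is the algorithm of~\cite{GZS} with each shell ordered by displacement.

In the continuum we use the Gale--Shapley construction, as in~\cite{HHP1}. In (A), the \emph{centers} are the points of $\Pi$ and the \emph{site measure} $\zeta$ is Lebesgue measure. In (M), the centers are the demand points, $\zeta=\mu$ and $\alpha=1$. Given radii $u(\xi)\in[0,\infty]$, let $A_\xi(u)$ be the set of $x$ for which no center $\eta$ satisfies both $\|x-\eta\|<\|x-\xi\|$ and $\|x-\eta\|\leqslant u(\eta)$. Put $u_0=0$ and
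\[
 u_{j+1}(\xi)=\inf\{t:\zeta(A_\xi(u_j)\cap(\xi+B_t))\geqslant\alpha\}.
\]
The $u_j$ increase to a limit $u$. The sets $A_\xi(u_j)$ decrease to $A_\xi(u)$ up to $\zeta$-null sets, because spheres are null in (A) and the possible radii form a discrete set in (M). Hence $u$ is a fixed point of the recursion. Give $\xi$ the sites in $A_\xi(u)\cap(\xi+B_{u(\xi)})$. Almost surely ties are negligible, and this defines a plan. Its residuals at radius $t$ are
\begin{equation}\label{eq:GS}
 \big(\alpha-\zeta(A_\xi(u)\cap(\xi+B_t))\big)_+\ \text{ at }\xi,
 \qquad
 \zeta\ \text{ outside }\ \bigcup_\xi\big(\xi+B_{\min\{t,u(\xi)\}}\big).
\end{equation}
A center with positive residual has $u(\xi)\geqslant t$, so the plan is shell-maximal. It is the stable allocation or matching, which is almost surely unique~\cite{HHP1,HPPS}. We call these three invariant rules \emph{canonical}.

\begin{lemma}[Monotonicity; cf.~\cite{HHP1,HPPS}]\label{lem:mono}
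Under the canonical rule, decreasing $\mu$ and increasing $\nu$ decreases $\mu^t$ and increases $\nu^t$. Consequently, $\E_g\mu^t(A)$ is nonincreasing in $g$ and $\E_g\nu^t(A)$ is nondecreasing in $g$.
\end{lemma}

\begin{proof}
On the grid this is clear from~\eqref{eq:update}. In the continuum, adding centers or deleting sites increases every $u_j$ and shrinks every $A_\xi(u_j)$, by induction on $j$. Now apply~\eqref{eq:GS}, which makes sense for all configurations. Finally, if $g\leqslant g'$, the two inputs can be coupled so that $\mu\geqslant\mu'$ and $\nu\leqslant\nu'$.
\end{proof}

We use the Harris inequality~\cite{Ha}, \cite[Theorem~20.4]{LP} in the following form. If $F_1,\dots,F_n\geqslant0$ are nonincreasing in $\mu$ and nondecreasing in $\nu$, then $\E_g\prod_iF_i\geqslant\prod_i\E_gF_i$.

\section{Exact Rate for the Residual Mass}

The main idea is to bound the residual mass in a block by a function of the input in that block alone. Among many widely separated scales, most see little mass being matched, and at such a scale the residual of a cube is close to its initial discrepancy. For a plan $\pi$, let
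\[
 L_n=\inf\{t:\nu^t(M\cap[0,n)^d)=0\}
\]
be the depth needed to serve all demand in a box of side $n$.

\begin{theorem}[Exact rate]\label{thm:rate}
In each of the models \textup{(G)}, \textup{(M)}, \textup{(A)} and for every $d\geqslant1$, the following hold.
\begin{itemize}
\item[\textup{(i)}] Every invariant rule satisfies
\[
 \lim_{r\to\infty}\frac{\log R_r}{|B_r|}=\lim_{r\to\infty}\frac{\log p_r}{|B_r|}=-I .
\]
\item[\textup{(ii)}] Almost surely, uniformly over all shell-maximal plans,
\[
 L_n=(1+o(1))\Big(\frac{d\log n}{\omega I}\Big)^{1/d}.
\]
\item[\textup{(iii)}] Let $K\subset\mathbb R^d$ be a bounded box and let $\mathsf B\subset\mathbb R^d$ be the unit ball of the norm. For every invariant rule, conditionally on $\nu^r(Q)>0$,
\[
 \frac{\mu(rK)}{r^d}\to a_*\vol(K\cap\mathsf B)+a\vol(K\setminus\mathsf B),\qquad
 \frac{\nu(rK)}{r^d}\to a_*\vol(K\cap\mathsf B)+b\vol(K\setminus\mathsf B)
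\]
in probability as $r\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix a large integer $k$. Tile $M$ by cubes of side $k^k$, called \emph{blocks}, and put $t_j=dk^j$ and $s=t_k$. Constants $C,c$ do not depend on $k$. We always let $r\to\infty$ before $k\to\infty$.

\step{Step 1: A bound valid for every plan.}
Let $D$ be a block. For $1\leqslant j\leqslant k$, let $\mathcal D_j$ be its partition into cubes of side $k^j$, and let $\Gamma_j=\bigcup_{D'\in\mathcal D_j}\partial_{t_{j-1}}D'$. Then $|\Gamma_j|\leqslant2d^2|D|/k$. For $D'\in\mathcal D_j$, applying~\eqref{eq:boundary} at radius $t_{j-1}$ gives
\[
 |\sigma^{t_j}(D')-\sigma(D')|\leqslant m(\partial_{t_{j-1}}D')+m^{t_{j-1}}(D')-m^{t_j}(D').
\]
By~\eqref{eq:sep}, $\mu^s(D')\leqslant\sigma^{t_j}(D')_+$ and $\nu^s(D')\leqslant\sigma^{t_j}(D')_-$. Sum over $D'$ and average over $j$. The differences $m^{t_{j-1}}(D)-m^{t_j}(D)$ telescope, so every shell-maximal plan satisfies
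\begin{equation}\label{eq:Z}
 \mu^s(D)\leqslant Z_+(D),\qquad \nu^s(D)\leqslant Z_-(D),
\end{equation}
where
\[
 Z_\pm(D)=\frac1k\sum_{j=1}^k\Big[\sum_{D'\in\mathcal D_j}\sigma(D')_\pm+m(\Gamma_j)+\frac{m(D)}k\Big].
\]
These variables depend only on the input in $D$.

\step{Step 2: Moments of the block variables.}
We claim that for fixed $\theta>0$ with $\psi(\theta)<0$, and fixed $\lambda\geqslant\lambda_*$,
\begin{equation}\label{eq:Zmom}
 \log\E e^{\theta Z_-(D)}\leqslant\frac{C|D|}k,\qquad \E_\lambda Z_+(D)\leqslant\frac{C|D|}{\sqrt k}.
\end{equation}
By convexity it suffices to treat each $j$ separately. Choose $\gamma>1$ with $\psi(\gamma\theta)<0$, and let $\gamma'$ be its conjugate exponent. For $D'\in\mathcal D_j$,
\[
 \E e^{\gamma\theta\sigma(D')_-}\leqslant1+e^{|D'|\psi(\gamma\theta)}\leqslant2 .
\]
There are at most $|D|/k$ such cubes, and they are independent. By~\eqref{eq:mass} and Cauchy--Schwarz,
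\[
 \log\E e^{\gamma'\theta(m(\Gamma_j)+m(D)/k)}\leqslant C|D|/k .
\]
H\"older's inequality now gives the first claim. Under $\PP_\lambda$ the mean of $\sigma(D')$ is nonpositive, so $\E_\lambda\sigma(D')_+\leqslant(\psi''(\lambda)|D'|)^{1/2}$. This gives the second claim.

\step{Step 3: Upper bound.}
Let $U$ be the union of the blocks contained in $B_{r-d}$, and let $V$ be the union of the other blocks that meet $B_{2r}$. Then $|U|=|B_r|-O_k(r^{d-1})$, $|\partial_sU|=O_k(r^{d-1})$ and $|V|\leqslant Cr^d$.

Suppose that a shell-maximal plan has $\nu^r(Q)>0$. Every point of $U$ is within distance $r$ of every point of $Q$, so $\mu^r(U)=0$. All of $\mu^s(U)$ is therefore shipped into $U\cup V$ over distances in $(s,r]$, which gives
\[
 \mu^s(U)\leqslant\nu^s(U\cup V)-\nu^r(Q).
\]
By~\eqref{eq:boundary} and~\eqref{eq:Z},
\begin{equation}\label{eq:T}
 0<\nu^r(Q)\leqslant T:=-\sigma(U)+\mu(\partial_sU)+\sum_{D\subset V}Z_-(D).
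\end{equation}
The blocks of $V$ are independent of each other and of the input in $U$. Hence~\eqref{eq:mgf} and~\eqref{eq:Zmom} yield
\begin{equation}\label{eq:Tmgf}
 \log\E e^{\lambda_*T}\leqslant-I|B_r|+Cr^d/k+O_k(r^{d-1}).
\end{equation}
Both $p_r$ and $\lambda_*R_r$ are at most $\E e^{\lambda_*T}$. This proves the upper bounds in (i).

\step{Step 4: Lower bound.}
Fix $\lambda>\lambda_*$ and $0<\delta<1/2$, and put $\beta=\psi'(\lambda)>0$. Let $W=B_{\delta r}$, and let $U'\subset B_{2r}$ be the union of the blocks that meet $B_{(1+\delta)r}$. Demand in $W$ that is served over a distance in $(s,r]$ draws on $\mu^s(U')$. Thus every shell-maximal plan satisfies
\[
 \nu^r(W)\geqslant\nu^s(W)-\mu^s(U')\geqslant T':=-\sigma(W)-\nu(\partial_sW)-\sum_{D\subset U'}Z_+(D).
\]
Tilt the input by $g=\lambda\mathbf 1_{U'}$. By~\eqref{eq:Zmom} and the weak law of large numbers, with $\PP_g$-probability tending to $1$,
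\[
 T'\geqslant\big(\beta\delta^d-Ck^{-1/2}-o(1)\big)|B_r|
 \qquad\text{and}\qquad \sigma(U')=-(\beta+o(1))|U'| .
\]
For $k$ large, the first inequality gives $T'\geqslant1$. By~\eqref{eq:RN},
\[
 \PP(T'\geqslant1)\geqslant\exp\big((\psi(\lambda)-\lambda\beta-o(1))|U'|\big).
\]
As $\lambda\downarrow\lambda_*$, we have $\psi(\lambda)-\lambda\beta\to-I$. Letting also $\delta\downarrow0$ along a diagonal sequence, we obtain events $\mathcal E_r$, determined by the input in $B_{2r}$, such that
\begin{equation}\label{eq:Er}
 \PP(\mathcal E_r)\geqslant e^{-(I+o(1))|B_r|},
\end{equation}
and on which every shell-maximal plan has $\nu^r(B_r)\geqslant1$. For an invariant rule, $\PP(\mathcal E_r)\leqslant|B_r|R_r$ and $\PP(\mathcal E_r)\leqslant Cr^dp_r$. This completes the proof of (i).

\step{Step 5: Depth in a box.}
Let $0<\varepsilon<1$. First define $r$ by $I\omega r^d=(1+\varepsilon)d\log n$. By~\eqref{eq:Tmgf} with $k$ large, the probability that one of the $n^d$ translates of $T$ belonging to the box is positive is at most $n^{-\varepsilon d/2}$ for large $n$. Outside this event, \eqref{eq:T} gives $L_n\leqslant r$ for every shell-maximal plan.

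Next define $r$ by $I\omega r^d=(1-\varepsilon)d\log n$. The box contains at least $c(n/r)^d$ disjoint translates of $B_{2r}$. By~\eqref{eq:Er} and independence, the probability that no corresponding translate of $\mathcal E_r$ occurs is at most $\exp(-n^{\varepsilon d/2})$ for large $n$. Outside this event, $L_n\geqslant r$ for every shell-maximal plan. Now (ii) follows from the Borel--Cantelli lemma along $n=2^j$ and the monotonicity of $L_n$.

\step{Step 6: The conditional profile.}
Fix $\eta>0$, and let $\mathcal F$ be the event that one of the two quantities in (iii) differs from its stated limit by more than $\eta$. Take $U$ and $T$ from Step~3 and put $g=\lambda_*\mathbf 1_U$. Under $\PP_g$, the means of the two quantities converge to the stated limits. Chernoff's bound gives $\PP_g(\mathcal F)\leqslant e^{-cr^d}$ for large $r$, with $c>0$ independent of $k$. Choose $\gamma>1$ with $\psi(\gamma\lambda_*)<0$, and let $\gamma'$ be its conjugate exponent. By~\eqref{eq:RN}, H\"older's inequality, \eqref{eq:mass} and~\eqref{eq:Zmom},
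\begin{align*}
 \PP(\mathcal F,\ T>0)&\leqslant e^{-I|U|}\,\E_g\big[\mathbf 1_{\mathcal F}\,e^{\lambda_*(T+\sigma(U))}\big]\\
 &\leqslant\exp\big(-I|B_r|-cr^d/\gamma'+Cr^d/k+O_k(r^{d-1})\big).
\end{align*}
For $k$ large this is $o(p_r)$ by (i), which proves (iii).
\end{proof}

\section{Bounds at Finite Radius}

For the canonical rule, positive correlation gives quantitative estimates. For $r\geqslant1$, define
\[
 S(r)=r^{1/2}\ \ (d=1),\qquad S(r)=r\log(2r)\ \ (d=2),\qquad S(r)=r^{d-1}\ \ (d\geqslant3).
\]
In this section, constants depend on $d$ and on the model. In (M) and (A) they are uniform over $a,b\in[1/2,2]$, where $\lambda_*\asymp h$ and $I\asymp h^2$.

\begin{theorem}[Finite-radius bounds]\label{thm:finite}
The canonical rule satisfies the following.
\begin{itemize}
\item[\textup{(i)}] For $r\geqslant2d$,
\[
 \max\{p_r,\lambda_*R_r\}\leqslant\exp\big(-I|B_r|+C\lambda_*S(r)\big).
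\]
\item[\textup{(ii)}] In \textup{(M)}, and in \textup{(A)} with $\alpha<1$, for large $r$,
\[
 R_r\geqslant\exp\big(-I|B_r|-CS(r)\log r\big).
\]
In the other cases the same holds with $r^{d-1}(S(r)\log r)^{1/d}$ in place of $S(r)\log r$.
\item[\textup{(iii)}] In \textup{(M)} and \textup{(A)}, let $a,b\in[1/2,2]$ depend on $r$. If $r\to\infty$ and $hr^d/(S(r)\log r)\to\infty$, then
\[
 \log R_r=-(1+o(1))\,I|B_r| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
We first control the balanced model, and then use it to bound the flow into a tilted region. Both the upper and the lower bound follow from that estimate.

\step{Step 1: Tiles and the balanced model.}
Suppose that translates of a bounded set $D$ tile $M$. Let $\Lambda$ be the union of the $n$ tiles that meet a large cube, so that $|\partial_t\Lambda|=o(n)$ for fixed $t$. For constants $\lambda,\theta\geqslant0$, Lemma~\ref{lem:mono} and the Harris inequality give
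\[
 \big(\E_\lambda e^{-\theta\sigma^t(D)}\big)^n\leqslant\E_\lambda e^{-\theta\sigma^t(\Lambda)} .
\]
Bound the right side by~\eqref{eq:boundary} and~\eqref{eq:mgf}, take $n$th roots, and let $n\to\infty$. We obtain
\begin{equation}\label{eq:tile}
 \E_\lambda e^{-\theta\sigma^t(D)}\leqslant\exp\big(|D|(\psi(\lambda+\theta)-\psi(\lambda))\big).
\end{equation}
Let $\rho(t)=\E_{\lambda_*}\nu^t(Q)$. For $t\geqslant d$, take $D$ to be a cube of side $\lfloor t/d\rfloor$, with $\lambda=\lambda_*$ and $\theta=|D|^{-1/2}$. Since $\psi'(\lambda_*)=0$, the right side of~\eqref{eq:tile} is bounded. By~\eqref{eq:sep}, the left side is at least $\theta|D|\rho(t)$. Hence, for all $t\geqslant0$,
\begin{equation}\label{eq:rho}
 \rho(t)\leqslant C(1+t)^{-d/2}.
\end{equation}
(The power law in~\cite[Theorem~6]{HPPS} is not summable, and would give a larger error below.)

\step{Step 2: Flow into a set.}
Let $g\leqslant\lambda_*$ and let $A$ be bounded. Split $A$ into the layers $A_0=\partial_1A$ and $A_j=\partial_{j+1}A\setminus\partial_jA$ for $j\geqslant1$. Demand in $A_j$ that is served from $A^c$ is served over a distance greater than $j$, so it is part of $\nu^j(A_j)$. By Lemma~\ref{lem:mono}, $\E_g\nu^j(A_j)\leqslant\rho(j)|A_j|$. Therefore
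\begin{equation}\label{eq:inflow}
 \E_g\,\pi_{\leqslant t}(A^c\times A)\leqslant\sum_{0\leqslant j\leqslant t}\rho(j)|A_j| .
\end{equation}

\step{Step 3: Upper bound.}
Put $B=B_{r-d}\supset Q$. If $\nu^r(Q)>0$, then $\mu^r(B)=0$, and so $-\sigma^r(B)\geqslant\nu^r(Q)$. It thus suffices to bound $\E e^{-\lambda_*\sigma^r(B)}$.

Let $\Lambda$ be a large cube tiled by $n$ cubes of side $6\lceil r\rceil$. Place a translate of $B$ at the center of each, and let $A$ be the rest of $\Lambda$. As in Step~1,
\begin{equation}\label{eq:holes}
 \big(\E e^{-\lambda_*\sigma^r(B)}\big)^n\;\E e^{-\lambda_*\sigma^r(A)}
 \leqslant\E e^{-\lambda_*\sigma^r(\Lambda)}\leqslant e^{-I|\Lambda|+o(n)} .
\end{equation}
We need a lower bound on the factor involving $A$. Put $g=\lambda_*\mathbf 1_A$. By~\eqref{eq:RN}, \eqref{eq:flux} and Jensen's inequality,
\[
 \E e^{-\lambda_*\sigma^r(A)}=e^{-I|A|}\,\E_ge^{-\lambda_*(\sigma^r(A)-\sigma(A))}
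 \geqslant\exp\big(-I|A|-\lambda_*\E_g\pi_{\leqslant r}(A^c\times A)\big).
\]
For $j\leqslant r$ we have $|A_j|\leqslant Cnr^{d-1}+o(n)$. By~\eqref{eq:rho} and~\eqref{eq:inflow}, the last expectation is at most $CnS(r)+o(n)$. Substitute into~\eqref{eq:holes}, use $|\Lambda|-|A|=n|B|$, and let $n\to\infty$:
\[
 \E e^{-\lambda_*\sigma^r(B)}\leqslant\exp\big(-I|B|+C\lambda_*S(r)\big).
\]
Convexity of $\psi$ gives $I\leqslant h\lambda_*$, so $I(|B_r|-|B|)\leqslant C\lambda_*S(r)$. This proves (i).

\step{Step 4: Supply that can reach a central reservoir.}
Let $1\leqslant w\leqslant r$ and $\tau>0$. Put $W=B_w$ and $U=B_{r+w}$, and define the tilts
\[
 g=\lambda_*\mathbf 1_U,\qquad g'=g+\tau\mathbf 1_W .
\]
Let $Y=\pi_{\leqslant r}(W^c\times W)$. Set $s_0=0$ and $s_j=2^{j-1}$ for $j\geqslant1$, and let
\[
 U_j=\{x\in U:s_j<\|x\|-w\leqslant s_{j+1}\}.
\]
Supply shipped from $U_j$ to $W$ travels farther than $s_j$. Hence $Y\leqslant\sum_{s_j<r}\mu^{s_j}(U_j)$. By~\eqref{eq:flux},
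\[
 \mu^{s_j}(U_j)\leqslant\nu^{s_j}(U_j)+\sigma(U_j)+\pi_{\leqslant s_j}(U_j^c\times U_j).
\]
We have $\E_g\sigma(U_j)=0$ and $|U_j|\leqslant C(1+s_j)(w+s_j)^{d-1}$. Each layer of $U_j$ has volume at most $C(w+s_j)^{d-1}$. Lemma~\ref{lem:mono}, \eqref{eq:rho} and~\eqref{eq:inflow} therefore give
\[
 \E_{g'}\mu^{s_j}(U_j)\leqslant\E_g\mu^{s_j}(U_j)
 \leqslant C(w+s_j)^{d-1}\sum_{0\leqslant i\leqslant s_j}(1+i)^{-d/2}\leqslant CS(w+s_j).
\]
There are $O(\log2w)$ indices with $s_j\leqslant w$. The bounds for the other indices grow geometrically, since $S(2t)\geqslant\sqrt2\,S(t)$. Thus
\begin{equation}\label{eq:Y}
 \E_{g'}Y\leqslant CN,\qquad\text{where } N:=S(r)+S(w)\log(2w).
\end{equation}

\step{Step 5: Lower bound.}
Put $H=|W|\psi'(\lambda_*+\tau)$, and suppose that $H\geqslant C_0N$ for a large constant $C_0$. Under $\PP_{g'}$, the variables $\sigma(W)$ and $\sigma(U\setminus W)$ have means $-H$ and $0$. In each model, $\psi''(\lambda_*+\tau)\leqslant C(1+\psi'(\lambda_*+\tau))$. This follows from boundedness in (G) and from the formulas for $\psi$ otherwise. Both variances are thus at most $C(r^d+H)$, while $N\geqslant cr^{d/2}$.

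By Chebyshev's inequality, Markov's inequality and~\eqref{eq:Y}, for $C_0$ large each of the events
\[
 |\sigma(W)+H|\leqslant H/2,\qquad|\sigma(U\setminus W)|\leqslant H,\qquad Y\leqslant H/4
\]
has $\PP_{g'}$-probability at least $3/4$. On their intersection, \eqref{eq:flux} gives $\nu^r(W)\geqslant-\sigma(W)-Y\geqslant H/4$. On the same event, \eqref{eq:RN} and $\psi\geqslant-I$ give
\[
 \frac{d\PP}{d\PP_{g'}}\geqslant\exp\big(-I|U|-3(\lambda_*+\tau)H\big).
\]
Since $\E\nu^r(W)=|W|R_r$, and we may assume $H\geqslant16$, we conclude that
\begin{equation}\label{eq:lower}
 R_r\geqslant|B_w|^{-1}\exp\big(-I|B_{r+w}|-3(\lambda_*+\tau)H\big).
\end{equation}

\step{Step 6: Choice of the reservoir.}
In (M), and in (A) with $\alpha<1$, the function $\psi'$ grows exponentially. Take $w=1$ and choose $\tau=O(\log r)$ so that $H=C_0N=O(S(r))$. In the other cases, take $\tau=1$ and let $w$ be a large constant multiple of $(S(r)\log r)^{1/d}$. Then $w\leqslant r$ for large $r$, and $C_0N\leqslant H\leqslant Cr^{d-1}w$. Since $|B_{r+w}|-|B_r|\leqslant Cr^{d-1}w$, inequality~\eqref{eq:lower} gives (ii) in both cases.

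For (iii), put $\varepsilon=S(r)\log r/(hr^d)$, which tends to $0$. Then $h^2r^d\geqslant c\,\varepsilon^{-2}\log^2r$. It follows that $\log r$, $|\log\lambda_*|$ and $\lambda_*S(r)$ are all $o(I|B_r|)$, so (i) gives the upper bound. For the lower bound, fix $0<\delta<1$, and take $w=\delta r$ and $H=3C_0S(r)\log r$. This requires $\tau=O(H/w^d)=O(h\varepsilon\delta^{-d})$. By~\eqref{eq:lower},
\[
 \frac{-\log R_r}{I|B_r|}\leqslant(1+\delta)^d+C(\varepsilon+\varepsilon^2\delta^{-d})+o(1).
\]
Let $r\to\infty$ and then $\delta\to0$.
\end{proof}

In the plane, (iii) applies as soon as $h\gg(\log r)^2/r$, and on the line as soon as $h\gg(\log r)/\sqrt r$. These ranges are optimal up to logarithms. Indeed, $R_r\leqslant\rho(r)\leqslant Cr^{-d/2}$, so the conclusion of (iii) fails whenever $h^2r^d=o(\log r)$.

\section{Consequences and Comparison}

We now restate the results in the usual terms of stable matching. In (M), let $X$ be the distance from a typical point of the sparser process to its partner. In (A), let $X$ be the distance from the origin to its center, with $X=\infty$ if the origin is unclaimed, and let $X^*$ be the radius of the territory of a typical center.

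\begin{corollary}[Stable matching and allocation]\label{cor:stable}
Let $d\geqslant1$, and let $\omega$ be the volume of the Euclidean unit ball. The stable matching of Poisson processes of intensities $a>b$ satisfies
\[
 \log\PP(X>r)=-(\sqrt a-\sqrt b)^2\,\omega r^d+O(S(r)\log r).
\]
For every $\alpha\neq1$, the stable allocation satisfies
\[
 \lim_{r\to\infty}\frac{\log\PP(r<X<\infty)}{\omega r^d}
 =\lim_{r\to\infty}\frac{\log\PP(X^*>r)}{\omega r^d}=-\frac{\alpha-1-\log\alpha}{\alpha}.
\]
\end{corollary}

\begin{proof}
Since $R_r\to0$, all demand is eventually served, and $R_r$ is the mass per unit volume shipped farther than $r$. By the mass transport principle~\cite[Lemma~8]{HPPS}, this mass may be counted at either endpoint. Hence $R_r=b\,\PP(X>r)$ in (M), and $R_r=\PP(r<X<\infty)\leqslant\alpha\,\PP(X^*>r)$ in (A). By Theorems~\ref{thm:rate} and~\ref{thm:finite} and~\eqref{eq:I}, only the upper bound for $X^*$ remains.

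Let $\mathcal G$ be the event that some center in $Q$ has a territory of radius greater than $r$. Such a center has a positive volume of sites at distances in $(r+j,r+j+1]$ for some integer $j\geqslant0$. Whichever side is the demand, this forces $\nu^{r+j}(B_{r+j+1+d})>0$. Thus
\[
 \PP(\mathcal G)\leqslant\sum_{j\geqslant0}C(r+j)^dp_{r+j}\leqslant e^{-(I-o(1))|B_r|}.
\]
Finally, H\"older's inequality gives $\PP(X^*>r)\leqslant\E[\Pi(Q)\mathbf 1_{\mathcal G}]\leqslant C_\gamma\PP(\mathcal G)^{1/\gamma}$ for every $\gamma>1$.
\end{proof}

In particular, $(X^*)^d$ has an exponential moment when $\alpha>1$, as conjectured in~\cite{HHP2}. The table compares the exact coefficient of $\omega r^d$ in the exponent with the lower bounds on it from~\cite[Theorem~2, Propositions~11 and~12]{HHP2}.

\begin{center}
\begin{tabular}{lll}
\hline
Range of $\alpha\neq1$ & Earlier lower bound & Exact value\\
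\hline
$d=1$ & $q(\alpha)/2$ & $q(\alpha)$\\
$\alpha>2^d$ & $q(2^{-d}\alpha)$ & $q(\alpha)$\\
$\alpha<2^{-d}$ & $2^dq(2^d\alpha)$ & $q(\alpha)$\\
$d\geqslant2$ and $2^{-d}\leqslant\alpha\leqslant2^d$ & positive, not explicit & $q(\alpha)$\\
\hline
\end{tabular}
\end{center}

In the matching, a ball free of supply would force a long edge, but it has probability $e^{-a|B_r|}$, which is far smaller than the tail. By Theorem~\ref{thm:rate}(iii), a long edge instead comes with a ball in which both processes have intensity $\sqrt{ab}$, while the intensities outside the ball are unchanged.

For the residual-shell algorithm, Theorem~\ref{thm:rate}(ii) shows that a better matching inside the shells, even a maximum flow, does not change the required depth to first order. On the square grid the upper bound needs no error term. The balls of $\mathbb Z^2$ tile it~\cite{GW}, and $\nu^l(Q)>0$ forces $\sigma^l(B_l)<0$. Taking $\lambda=0$ and $\theta=\lambda_*$ in~\eqref{eq:tile}, we find that the canonical rule satisfies
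\[
 p_l\leqslant e^{-I(2l^2+2l+1)}\qquad\text{for every integer }l\geqslant0,
\]
and Theorem~\ref{thm:rate} shows that $I$ cannot be increased. For example, suppose that each vertex holds a unit of supply with probability $0.8$ and a unit of demand otherwise. Then $e^{-I}=0.8$, and three shells leave a residual mass of at most $0.8^{25}<0.004$ per vertex.

\section{Concluding Remarks}

The residual mass of shell-wise transport decays at the Cram\'er rate for a ball to balance, in every dimension and for every shell-maximal invariant rule. This identifies the tail constant of the non-critical stable matching and stable allocation. Our results concern homogeneous independent inputs, and they do not bound the curvature error for the random-walk measures of a given graph. Two questions remain open. The first is whether the exponent has a second term proportional to the surface area of the ball. The second is whether, for $d\geqslant3$, Theorem~\ref{thm:finite}(iii) extends from $h\gg(\log r)/r$ to the whole range $h^2r^d\gg\log r$.

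\end{document}
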